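\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dis}{dis}
\title{The Approximability of Temporal Hierarchical Clustering\\ in Doubling Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Generalized temporal hierarchical clustering asks for ultrametrics that fit a sequence of $t$ unlabeled metric spaces with error $\chi$, and that are linked by correspondences of distortion at most $\rho$. Dey, Rossi, and Sidiropoulos showed that approximating $\chi$ within a factor below $2$ is NP-hard. They asked about the complexity on well-behaved spaces, and about approximation without an ambient metric. We address both questions for spaces of bounded doubling dimension. For $\rho>0$ we give a deterministic $O(\sqrt{t\log n})$-approximation on $n$ points, and we show that the factor $t^{1/2-\eps}$ is NP-hard to achieve. For $\rho=0$ we give a $3$-approximation, and we show that every smaller constant is NP-hard to achieve. The lower bounds hold for ultrametrics of doubling constant $2$.
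\end{abstract}

\section{Introduction}

A hierarchical clustering summarizes a data set at all scales at once. When the data change over time, one would like each summary to be faithful to its own snapshot and also to resemble the next summary. If the points carry no identities, then deciding which parts of successive snapshots belong together is part of the problem.

Dey, Rossi, and Sidiropoulos~\cite{DRS} formalized this task as \textsc{Generalized Temporal Hierarchical Clustering}. They proved that it is NP-hard, and that with distortion $\rho=0$ it is NP-hard to approximate the fitting error $\chi$ within any factor below $2$. For snapshots in a known ambient space, with successive Hausdorff distances at most $\delta$, they obtained distortion $2\chi+2\delta$. This need not be comparable to the best possible distortion. They left open whether the problem is tractable on well-behaved metric spaces, and how to approximate it without an ambient space.

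Related work mostly concerns two trees. The Gromov--Hausdorff distance is NP-hard to approximate within a factor below $3$ for metric trees~\cite{AFNSW} and for ultrametrics~\cite{Sch} (see also~\cite{MSW}). In particular, for unrestricted inputs and a given $\rho>0$, it is NP-hard to decide whether $\chi=0$ is feasible. Any finite approximation ratio therefore requires an assumption on the spaces. Touli and Wang~\cite{TW} gave a fixed-parameter algorithm for comparing two merge trees. M\'emoli, Smith, and Wan~\cite{MSW} gave one for two ultrametrics, under growth conditions related to the doubling constant. For many trees, Gasparovic et al.~\cite{GMOTWW} compute a $1$-center when the identification of the points is supplied with the input.

In this paper we determine the approximability of $\chi$ for $t$ snapshots of bounded doubling dimension. For $\rho>0$ the ratio $O(\sqrt{t\log n})$ is achievable and the ratio $t^{1/2-\eps}$ is NP-hard (Theorems~\ref{thm:alg} and~\ref{thm:hard}). For $\rho=0$ the threshold is exactly $3$ (Theorems~\ref{thm:alg0} and~\ref{thm:hard0}). In our hard instances, the Gromov--Hausdorff distance between any two snapshots can be computed in polynomial time. Unlike in the earlier reductions, the difficulty comes from the length of the sequence.

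\subsection*{Problem formulation}

A \emph{pseudo-ultrametric} is a pseudometric $\mu$ with $\mu(x,z)\le\max\{\mu(x,y),\mu(y,z)\}$ for all $x,y,z$. It is an \emph{ultrametric} if it separates points. An \emph{$r$-ball} is a closed ball of radius $r$. The $r$-balls of an ultrametric space partition it, and the distance between points of two distinct $r$-balls depends only on the balls.

A \emph{correspondence} between $P$ and $P'$ is a relation $\C\subseteq P\times P'$ that projects onto both sets. We call $x$ and $y$ \emph{partners} if $(x,y)\in\C$. For pseudometrics $\mu$ on $P$ and $\mu'$ on $P'$, the \emph{distortion} of a relation $\C$ is
\[
\dis(\mu,\mu';\C)=\max_{(x,y),(x',y')\in\C}|\mu(x,x')-\mu'(y,y')|.
\]
Distortion is subadditive under composition of correspondences.

\begin{definition}[\cite{DRS}]
An instance is a sequence of finite metric spaces $M_i=(P_i,d_i)$, $i\in[t]$, called \emph{levels}. Its \emph{size} is $n=\sum_i|P_i|$. A \emph{$(\chi,\rho)$-clustering} consists of pseudo-ultrametrics $\mu_i$ on $P_i$ with $|\mu_i-d_i|\le\chi$ pointwise, and correspondences $\C_i$ between $P_i$ and $P_{i+1}$ with $\dis(\mu_i,\mu_{i+1};\C_i)\le\rho$.
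\end{definition}

\paragraph*{Approximation.}
An \emph{$\alpha$-approximation} is a polynomial-time algorithm which, given an instance and numbers $\chi,\rho$ for which a $(\chi,\rho)$-clustering exists, returns an $(\alpha\chi,\rho)$-clustering. Since the output can be checked, an unknown $\chi$ can be handled by bisection, up to any prescribed additive precision. All inputs are rational, and $n\ge2$.

\paragraph*{Doubling instances.}
A metric space is \emph{$\Lambda$-doubling} if, for every $r>0$, each $2r$-ball is covered by $\Lambda$ balls of radius $r$. An instance is $\Lambda$-doubling if each level is. This includes point sets in normed spaces of fixed dimension, but we assume no ambient space. We treat $\Lambda$ as fixed, and hidden constants may depend on it.

\paragraph*{Overview.}
Section~\ref{sec:two} shows how to optimize over the correspondences between two levels. Matching successive levels independently can lose $2\chi$ per step, and these losses can add up. In Section~\ref{sec:drift} we choose the correspondences so that the loss over $\ell$ steps is only $O(\chi\sqrt{\ell\log n})$. Section~\ref{sec:pos} turns them into a clustering. Section~\ref{sec:zero} treats $\rho=0$, and Section~\ref{sec:hard} contains the two lower bounds.

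\section{Matching Two Levels}\label{sec:two}

In this section we replace the levels by ultrametrics and give the subroutine used by both algorithms.

\paragraph*{Subdominant ultrametrics.}
Let $u_i(x,y)$ be the minimum, over all paths from $x$ to $y$ in $P_i$, of the largest $d_i$-length of an edge of the path. This is the subdominant ultrametric of $M_i$. It takes at most $|P_i|$ values, namely $0$ and the edge lengths of a minimum spanning tree. For $\sigma>0$, call an ultrametric space \emph{$(b,\sigma)$-bounded} if for every $r\ge\sigma/64$, each $2r$-ball is a union of at most $b$ balls of radius $r$. From now on $b=\Lambda^7$. Part (a) below is the usual stability property~\cite{CM,DRS}, and a transfer like (b) appears in~\cite{MSW}.

\begin{lemma}\label{lem:sub}
Let $(\mu_i),(\C_i)$ be a $(\chi,\rho)$-clustering of a $\Lambda$-doubling instance.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
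\item $|u_i-\mu_i|\le\chi$ and $u_i\le d_i\le u_i+2\chi$.
\item $(P_i,u_i)$ is $(b,\sigma)$-bounded for every positive $\sigma\ge2\chi$.
\item For all $i,j$, some correspondence $\C$ has $\dis(u_i,u_j;\C)\le\rho|i-j|+2\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimax formula applied to $\mu_i$ returns $\mu_i$, and changing all edge lengths by at most $\chi$ changes its value by at most $\chi$. Together with $u_i\le d_i$, this gives (a). If $r\ge\chi/32$, then a $2r$-ball of $u_i$ lies in a $d_i$-ball of radius $2r+2\chi\le2^7r$. The latter is covered by $\Lambda^7$ balls of $d_i$-radius $r$, each inside an $r$-ball of $u_i$. This gives (b). For (c), compose the $\C_i$ and use (a).
\end{proof}

\paragraph*{Local costs.}
Fix ultrametric spaces $X,Y$ and $\sigma>0$. Let $Z$ be a ball of $X$ of radius at least $r$. The \emph{$r$-pattern} of a relation $\C\subseteq X\times Y$ over $Z$ is the set of pairs $(A,B)$ of $r$-balls $A\subseteq Z$, $B\subseteq Y$ such that $\C$ meets $A\times B$. A \emph{local cost} is specified by a radius $r\ge\sigma/64$, a $64r$-ball $Z$, and a rational function of the $r$-pattern over $Z$ that can be evaluated in polynomial time. The next lemma adapts the dynamic programming approach of~\cite{TW,MSW} to such costs.

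\begin{lemma}\label{lem:dp}
Let $X,Y$ be $(b,\sigma)$-bounded. Given a list of local costs, one can find in polynomial time a correspondence that minimizes their sum among those of distortion at most $\sigma$, or report that there is none.
\end{lemma}

\begin{proof}
For $k\ge0$ let $s_k=2^{k+1}\sigma$ and $e_k=s_k/128$. Given a cost with parameters $(r,Z)$, take the least $k$ with $s_k\ge64r$, and assign the cost to scale $k$ and the $s_k$-ball containing $Z$. Then $e_k\le r$, so the $e_k$-pattern over that ball determines the cost.

A \emph{subproblem} is a triple $(k,Z,\Pi)$. Here $Z$ is an $s_k$-ball of $X$, and $\Pi$ is a set of pairs of $e_k$-balls. The first entries of $\Pi$ have union $Z$, and the second entries have a union $Y_\Pi$ of diameter at most $2s_k$. A \emph{solution} is a correspondence between $Z$ and $Y_\Pi$ with distortion at most $\sigma$ and $e_k$-pattern $\Pi$. Its value is the sum of the costs assigned to balls inside $Z$ at scales at most $k$. A $2s_k$-ball contains at most $b^8$ balls of radius $e_k$, so there are $O(|X||Y|)$ subproblems per scale. We solve them for increasing $k$, until $s_k$ exceeds the diameter of $X$ and all costs are included. We then return the best solution with $Y_\Pi=Y$.

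Suppose $k=0$. All solutions have the same value. By exhaustive search, choose one pair from $A\times B$ for each of the $O(1)$ elements $(A,B)\in\Pi$, so that the chosen relation has distortion at most $\sigma$. If this is impossible there is no solution. Otherwise extend the relation one point at a time. If $x\in Z$ has no partner, let $x_0$ be a nearest point that has a partner $y_0$, and add $(x,y_0)$. We have $d_X(x,x_0)\le e_0\le\sigma$, so the pattern is unchanged. For every earlier pair $(x',y')$, the choice of $x_0$ gives
\[
d_X(x,x')=\max\{d_X(x,x_0),\,d_X(x_0,x')\}.
\]
This is at least $d_Y(y_0,y')-\sigma$ and at most $d_Y(y_0,y')+\sigma$. Points of $Y_\Pi$ are added symmetrically.

Suppose $k>0$, and let $Z'$ be one of the at most $b$ balls of radius $s_{k-1}$ in $Z$. In any solution, the set of partners of $Z'$ is a union of $e_{k-1}$-balls. Indeed, let $y'$ be within $e_{k-1}$ of a partner of $x\in Z'$. Then $y'\in Y_\Pi$, and each partner of $y'$ is within $e_{k-1}+\sigma\le s_{k-1}$ of $x$. The set of partners of $Z'$ also has diameter at most $s_{k-1}+\sigma\le 2s_{k-1}$. Thus a solution is a union of solutions of subproblems $(k-1,Z',\Pi')$, one for each $Z'$.

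Conversely, whether such a union solves $(k,Z,\Pi)$ depends only on the patterns $\Pi'$. This is clear for its projections and its $e_k$-pattern. For the distortion, consider pairs $(x,y),(x',y')$ coming from different balls $Z'$. These balls determine $d_X(x,x')>s_{k-1}$. If $y,y'$ share an $e_{k-1}$-ball, the distortion exceeds $\sigma$. Otherwise their $e_{k-1}$-balls determine $d_Y(y,y')$. It therefore suffices to try the $O(1)$ tuples of patterns $\Pi'$ inside $Z\times Y_\Pi$, using an optimal solution for each pattern.
\end{proof}

\section{Controlling Drift}\label{sec:drift}

Throughout this section the instance is $\Lambda$-doubling and has a $(1,\rho)$-clustering $(\mu_i),(\C_i^*)$ with $\rho\ge1$. This clustering is used only in the analysis. Let $\sigma=\rho+2\le3\rho$. A correspondence $\C$ between $P_i$ and $P_{i+1}$ is \emph{admissible} if $\dis(u_i,u_{i+1};\C)\le\sigma$. By Lemma~\ref{lem:sub}, each $\C_i^*$ is admissible.

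A \emph{thread} is a tuple $x\in P_1\times\dots\times P_t$. It \emph{follows} $\C_1,\dots,\C_{t-1}$ if $(x_i,x_{i+1})\in\C_i$ for all $i$. We seek admissible correspondences under which the distance between two threads cannot change much faster than $\rho$ per step. We measure the excess by exponential weights, and at each step we mix admissible correspondences so as to nearly minimize a Euclidean norm of the weights.

\paragraph*{Windows and states.}
A \emph{window} is a tuple $\omega=(j,\ell,h,\varsigma)$, where $1\le j<j+\ell\le t$, the number $h\ge8\ell\sigma$ is a value of $u_j$, and $\varsigma\in\{-1,1\}$. There are at most $2n^2$ windows. For $j\le i\le j+\ell$ put
\[
r_i=h/4+(i-j)\sigma,\qquad R_i=h/2-(i-j)\sigma,
\]
so that $h/4\le r_i\le3h/8\le R_i\le h/2$. A \emph{state} at level $i$ is a triple $e=(\omega,B,B')$, where $B,B'$ are distinct $r_i$-balls of $u_i$ whose distance, denoted $u_i(e)$, satisfies $|u_i(e)-h|\le(i-j)\sigma$. In particular $7h/8\le u_i(e)\le9h/8$. Let $E_i$ be the set of states at level $i$, over all windows with $j\le i\le j+\ell$.

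Let $i<j+\ell$ and let $\C$ be admissible. The partners of an $r_i$-ball $B$ lie in a single $r_{i+1}$-ball $F_\C(B)$, and every $r_{i+1}$-ball arises in this way. For a state $e$, the triple $F_\C(e)=(\omega,F_\C(B),F_\C(B'))$ is a state at level $i+1$. The two image balls are distinct because $7h/8>r_{i+1}$.

The map $F_\C$ may merge states, and we compensate with weights. Let $m(B)\le b$ be the number of $r_i$-balls in the $R_i$-ball containing $B$. Define
\[
a(e)=2^{m(B)+m(B')},\qquad \langle v,w\rangle=\sum_{e\in E_i}a(e)v(e)w(e)\quad(v,w\in\mathbb R^{E_i}),
\]
and let $\|\cdot\|$ be the associated norm. Put $N=t+\sum_i\sum_{e\in E_i}a(e)=O(n^4)$.

\paragraph*{Transfer maps.}
Give each window the rate
\[
\lambda=\Bigl(10\Bigl\lceil\sqrt{\ell/\lceil\log_2n\rceil}\,\Bigr\rceil\Bigr)^{-1}\le\frac1{10}.
\]
For a state $e$ of this window at a level $i<j+\ell$, and an admissible $\C$, let
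\[
\gamma_\C(e)=\max\bigl\{-2,\ \varsigma\bigl(u_{i+1}(F_\C(e))-u_i(e)\bigr)-\rho\bigr\},\qquad
q_\C(e)=1+\lambda\gamma_\C(e)-3\lambda^2 .
\]
Then $|\gamma_\C(e)|\le2$ and $0<q_\C(e)\le1.2$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, we have
\begin{equation}\label{eq:q}
\lambda\gamma_\C(e)-9\lambda^2\le\ln q_\C(e)\le\lambda\gamma_\C(e)-3\lambda^2 .
\end{equation}
Define an affine map $T_\C:\mathbb R^{E_i}\to\mathbb R^{E_{i+1}}$ by
\[
(T_\C w)(\hat e)=\begin{cases}1&\text{if the window of $\hat e$ starts at level $i+1$,}\\[2pt]
\sum_{e:\,F_\C(e)=\hat e}q_\C(e)\,w(e)&\text{otherwise.}\end{cases}
\]

\paragraph*{Algorithm.}
The first step is the Frank--Wolfe iteration for a point of minimum norm~\cite{FW,Gil}. The second is the method of conditional expectations with an exponential estimator, as in~\cite{Rag}.
\begin{description}[itemsep=2pt]
\item[Step 1: Build distributions.] Let $w_1$ be the all-ones vector. For $i=1,\dots,t-1$, start from $w=T_\C w_i$ for any admissible $\C$. While some admissible $\C$ has $\langle w,w-T_\C w_i\rangle>1$, replace $w$ by $w+(T_\C w_i-w)/(24N)$. Call the final vector $w_{i+1}$. It is an explicit convex combination of vectors $T_\C w_i$. Let $\mathcal D_i$ be the corresponding distribution on admissible correspondences.
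\item[Step 2: Round.] For a choice of $\C_1,\dots,\C_{t-1}$, define $\hat w_1=w_1$, $\hat w_{i+1}=T_{\C_i}\hat w_i$, and $\Psi=\sum_i\sum_{e\in E_i}\hat w_i(e)$. Regard the $\C_i$ as drawn independently from the $\mathcal D_i$. Fix them one at a time without increasing the conditional expectation of $\Psi$.
\item[Step 3: Output.] Return $\C_1,\dots,\C_{t-1}$.
\end{description}

\paragraph*{Analysis.}
We first check that the weights pay for merging.

\begin{lemma}\label{lem:merge}
Let $\C$ be admissible, and let $e_1,\dots,e_k$ be the preimages of a state $\hat e$ under $F_\C$. For all real $z_1,\dots,z_k$ we have $a(\hat e)\bigl(\sum_s z_s\bigr)^2\le\sum_s a(e_s)z_s^2$.
\end{lemma}

\begin{proof}
Suppose that a ball $\hat B$ has $p$ preimages, and let $B$ be one of them. Consider the $m(\hat B)$ balls of radius $r_{i+1}$ in the $R_{i+1}$-ball containing $\hat B$. Since $F_\C$ is onto, they have at least $m(\hat B)+p-1$ preimages in total. All of these lie in the $R_i$-ball containing $B$, because $R_{i+1}+\sigma=R_i$. Hence $m(B)\ge m(\hat B)+p-1$.

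If the two balls of $\hat e$ have $p$ and $p'$ preimages, then $k\le pp'\le2^{p-1}2^{p'-1}$. So $k\,a(\hat e)\le a(e_s)$ for every $s$, and the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the main step. The unknown correspondence $\C^*_i$ does not increase a certain unknown norm, whose coefficients are within a factor $1\pm O(\lambda)$ of ours. Minimizing our norm in its place turns out to cost only a factor $1+O(\lambda^2)$ per step, which the term $-3\lambda^2$ in $q_\C$ absorbs.

\begin{lemma}\label{lem:norm}
Step 1 runs in polynomial time, and $\|w_i\|^2\le3N$ for all $i$.
\end{lemma}

\begin{proof}
Let $e=(\omega,B,B')\in E_i$. The balls $B,B'$ have $\mu_i$-diameter at most $3h/8+1$, while $\mu_i\ge7h/8-1$ on $B\times B'$. As $h\ge24$, the function $\mu_i$ is constant on $B\times B'$. Denote its value by $\mu_i(e)$, and define
\[
\varphi(e)=\varsigma\bigl(u_i(e)-\mu_i(e)\bigr)\in[-1,1],\qquad \theta(e)=\exp(-2\lambda\varphi(e)),\qquad
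\Phi_i=\sum_{e\in E_i}a(e)\theta(e)w_i(e)^2,
\]
where $\varsigma$ and $\lambda$ belong to the window of $e$. Since $\lambda\le1/10$, we have $(1-\theta)^2\le5\lambda^2$, and therefore
\begin{equation}\label{eq:theta}
\frac1{2-\theta}=\frac{\theta}{1-(1-\theta)^2}\le\theta\exp(6\lambda^2)\le2 .
\end{equation}
We show by induction that $\Phi_i\le2(i-1)+2\sum_{i'\le i}\sum_{e\in E_{i'}}a(e)$. This gives $\Phi_i\le2N$, and so $\|w_i\|^2\le\exp(1/5)\Phi_i\le3N$. The case $i=1$ is immediate.

Assume the bound for $i$. By Lemma~\ref{lem:merge}, every admissible $\C$ has $\|T_\C w_i\|^2\le1.44\cdot3N+N\le6N$. The same bound holds for convex combinations. An iteration toward $v=T_\C w_i$, with step size $\tau=1/(24N)$, changes $\|w\|^2$ by
\[
-2\tau\langle w,w-v\rangle+\tau^2\|v-w\|^2\le-2\tau+24N\tau^2=-\tau .
\]
So the loop stops after at most $144N^2$ iterations.

Now let $w=w_{i+1}$ and $v=T_{\C_i^*}w_i$. By the stopping rule, $\langle w,w-v\rangle\le1$. In each coordinate,
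\[
\theta w^2-2w(w-v)=2wv-(2-\theta)w^2\le\frac{v^2}{2-\theta}.
\]
Multiplying by the weights and summing gives
\begin{equation}\label{eq:step}
\Phi_{i+1}\le2+\sum_{\hat e\in E_{i+1}}\frac{a(\hat e)\,v(\hat e)^2}{2-\theta(\hat e)} .
\end{equation}
A state $\hat e$ whose window starts at level $i+1$ contributes at most $2a(\hat e)$. For the other states, suppose $F_{\C_i^*}(e)=\hat e$. Then $|\mu_{i+1}(\hat e)-\mu_i(e)|\le\rho$, so $\gamma_{\C_i^*}(e)\le\varphi(\hat e)-\varphi(e)$. By \eqref{eq:q} and \eqref{eq:theta},
\[
\frac{q_{\C_i^*}(e)^2}{2-\theta(\hat e)}\le\exp\bigl(2\lambda(\varphi(\hat e)-\varphi(e))\bigr)\,\theta(\hat e)=\theta(e).
\]
By Lemma~\ref{lem:merge}, these states together contribute at most $\Phi_i$ to \eqref{eq:step}. This completes the induction.

To test the loop condition we minimize $\langle w,T_\C w_i\rangle$ over admissible $\C$. Up to a constant, this is a sum with one term $a(F_\C(e))\,w(F_\C(e))\,q_\C(e)\,w_i(e)$ for each $e=(\omega,B,B')\in E_i$ whose window continues. The term depends only on $F_\C(e)$, which is determined by the $(h/4)$-pattern of $\C$ over the $16h$-ball containing $B\cup B'$. It is thus a local cost, and Lemma~\ref{lem:dp} applies. Bit lengths stay polynomial: an iteration multiplies the common denominator by $24N$, and a new level multiplies it by a common denominator of the polynomially many possible values of $q_\C(e)$.
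\end{proof}

\begin{lemma}\label{lem:drift}
The algorithm runs in polynomial time. There is an explicit integer $K=O(\sqrt{\log n})$ such that for any two threads $x,x'$ following its output, the numbers $h_i=u_i(x_i,x_i')$ satisfy
\[
|h_j-h_{j'}|\le\rho|j-j'|+K\sqrt{|j-j'|}\qquad\text{for all }j,j'\in[t].
\]
\end{lemma}

\begin{proof}
The maps $T_\C$ are affine and the draws are independent. Hence the conditional expectations in Step 2 can be computed by applying the averaged maps, and $\mathbb E\,\hat w_i=w_i$. Each $\mathcal D_i$ has polynomial support, so Step 2 takes polynomial time. By Lemma~\ref{lem:norm}, $\mathbb E\,\Psi\le N\sqrt{3N}\le2N^2$. All entries of the $\hat w_i$ are nonnegative, so for the output each entry is at most $2N^2$.

Suppose first that $h_j\ge8\ell\sigma$, and consider a window $(j,\ell,h_j,\varsigma)$. The balls containing $x_i$ and $x_i'$ form states $e_i$ with $e_{i+1}=F_{\C_i}(e_i)$. Since $\hat w_j(e_j)=1$, we get $\prod_{i=j}^{j+\ell-1}q_{\C_i}(e_i)\le\hat w_{j+\ell}(e_{j+\ell})\le2N^2$. By \eqref{eq:q},
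\[
\varsigma(h_{j+\ell}-h_j)-\rho\ell\le\sum_{i=j}^{j+\ell-1}\gamma_{\C_i}(e_i)\le\frac{\ln(2N^2)}\lambda+9\lambda\ell .
\]
For $\ell\ge\lceil\log_2n\rceil$ the right side is $O(\sqrt{\ell\log n})$. For smaller $\ell$, admissibility alone bounds the left side by $2\ell=O(\sqrt{\ell\log n})$. Admissibility also shows that $h_{j+\ell}\ge9\ell\sigma$ implies $h_j\ge8\ell\sigma$. Since $\sigma\le3\rho$, there is $K_0=O(\sqrt{\log n})$ such that
\begin{equation}\label{eq:window}
|h_{j+\ell}-h_j|\le\rho\ell+K_0\sqrt\ell\qquad\text{whenever $\ell=1$ or $\max\{h_j,h_{j+\ell}\}\ge27\rho\ell$.}
\end{equation}

Now let $j<j'$ be arbitrary. Statement \eqref{eq:window} is invariant under reversing time, so it suffices to bound $h_{j'}-h_j-\rho(j'-j)$ from above. Replace $j$ by an index in $[j,j']$ that minimizes $h_i-\rho i$. This does not decrease the quantity to be bounded, and it does not lengthen the interval. We now have $h_{j+s}\ge\rho s$ for $0\le s\le j'-j$. Define $s_0=0$ and
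\[
s_{k+1}=\min\bigl\{j'-j,\ s_k+\max\{1,\lfloor s_k/27\rfloor\}\bigr\},
\]
stopping at $j'-j$. Then \eqref{eq:window} applies to each interval $[j+s_k,j+s_{k+1}]$. Except at the last step, $s_{k+1}\ge(1+1/54)s_k$. The total excess is therefore at most $K_0\sum_k\sqrt{s_{k+1}}=O(K_0\sqrt{j'-j})$.
\end{proof}

\section{Positive Distortion}\label{sec:pos}

In this section we convert a bound on drift into a clustering. We also allow an optional relative slack $\eta\in[0,1]$ in the distortion.

\paragraph*{Smoothing.}
We apply McShane's extension formula~\cite{McS} in the time variable. It suits our setting because a maximum of pseudo-ultrametrics is again a pseudo-ultrametric.

\begin{lemma}\label{lem:smooth}
Suppose $d_i\le u_i+2\chi$ for all $i$, and let $\rho',\Gamma\ge0$. Let $\mathcal W$ be a set of threads that together visit every point of every level, such that
\[
|u_i(x_i,x'_i)-u_j(x_j,x'_j)|\le\rho'|i-j|+\Gamma\qquad(x,x'\in\mathcal W,\ i,j\in[t]).
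\]
From $\mathcal W$ one can compute a $(2\chi+\Gamma,\rho')$-clustering in polynomial time.
\end{lemma}

\begin{proof}
Define pseudo-ultrametrics on $\mathcal W$ by
\[
\nu_i(x,x')=\max_{j\in[t]}\ \max\bigl\{0,\ u_j(x_j,x_j')-\rho'|i-j|-\Gamma\bigr\}.
\]
The hypothesis gives $\nu_i(x,x')\le u_i(x_i,x_i')$. In particular $\nu_i(x,x')=0$ when $x_i=x'_i$, so $\nu_i$ induces a pseudo-ultrametric on $P_i$. Taking $j=i$ shows that it lies between $u_i-\Gamma\ge d_i-2\chi-\Gamma$ and $d_i$. Finally $|\nu_i-\nu_{i+1}|\le\rho'$, so the correspondence $\{(x_i,x_{i+1}):x\in\mathcal W\}$ has distortion at most $\rho'$.
\end{proof}

\paragraph*{Algorithm.}
Let $\chi,\rho>0$, and let $K\ge1$ be as in Lemma~\ref{lem:drift}. Put $L=\lceil\chi/\rho\rceil$ if $\eta\le1/t$, and $L=\lceil K\chi/(\rho\sqrt\eta)\rceil$ otherwise.
\begin{description}[itemsep=2pt]
\item[Step 1: Link the checkpoints.] Call the levels $1,1+L,1+2L,\dots$ \emph{checkpoints}. Run the algorithm of Section~\ref{sec:drift} on them, with distances divided by $\chi$ and with $L\rho/\chi\ge1$ in the role of $\rho$.
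\item[Step 2: Attach the other levels.] Using Lemma~\ref{lem:dp}, link each other level to the preceding checkpoint by a correspondence of distortion at most $(L-1)\rho+2\chi$ between their subdominant ultrametrics.
\item[Step 3: Build threads.] The links form a tree on $[t]$. Extend each of the $n$ points to a thread that respects all links, and let $\mathcal W$ be the resulting set.
\item[Step 4: Output.] Apply Lemma~\ref{lem:smooth} with $\rho'=(1+\eta)\rho$ and the least valid $\Gamma$.
\end{description}

\paragraph*{Analysis.}
In the following statement we read $1/0$ as $\infty$.

\begin{theorem}\label{thm:alg}
Fix $\Lambda$. There is a deterministic polynomial-time algorithm which, given $\chi\ge0$, $\rho>0$, $\eta\in[0,1]$, and a $\Lambda$-doubling instance that admits a $(\chi,\rho)$-clustering, returns an
\[
\Bigl(O\bigl(\sqrt{\min\{t,1/\eta\}\log n}\,\bigr)\,\chi,\ (1+\eta)\rho\Bigr)\text{-clustering}.
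\]
In particular, $\eta=0$ gives an $O(\sqrt{t\log n})$-approximation.
\end{theorem}

\begin{proof}
If $\chi=0$, the levels are ultrametrics, and we apply Lemma~\ref{lem:dp} with $\sigma=\rho$ to successive levels. Let $\chi>0$. By composing correspondences, the checkpoints admit a $(\chi,L\rho)$-clustering, so Step 1 is valid. Step 2 succeeds by Lemma~\ref{lem:sub}.

Let $x,x'\in\mathcal W$ and $h_i=u_i(x_i,x_i')$. The checkpoints of levels $i$ and $j$ are at most $|i-j|+L-1$ levels apart. Lemma~\ref{lem:drift} and the two attaching links give
\begin{align*}
|h_i-h_j|&\le2\bigl((L-1)\rho+2\chi\bigr)+\rho\bigl(|i-j|+L-1\bigr)+K\chi\sqrt{|i-j|/L+1}\\
&\le\rho|i-j|+3(L-1)\rho+(K+4)\chi+K\chi\sqrt{|i-j|/L}.
\end{align*}
If $\eta\le1/t$, then $(L-1)\rho<\chi$, and so $\Gamma=O(K\chi\sqrt t)$. Otherwise $(L-1)\rho<K\chi/\sqrt\eta\le L\rho$, and the inequality of arithmetic and geometric means gives
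\[
K\chi\sqrt{|i-j|/L}\le\eta\rho|i-j|+\frac{K^2\chi^2}{4\eta\rho L}\le\eta\rho|i-j|+\frac{K\chi}{4\sqrt\eta}.
\]
Hence $\Gamma=O(K\chi/\sqrt\eta)$. In both cases Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\section{Zero Distortion}\label{sec:zero}

In this section we give a $3$-approximation for $\rho=0$, the value used in the reduction of~\cite{DRS}. A correspondence of distortion $0$ induces an isometry once points at distance $0$ are identified. A $(\chi,0)$-clustering therefore amounts to one ultrametric space $(Q,\mu)$ and surjections $g_i:P_i\to Q$ with
\begin{equation}\label{eq:common}
|d_i(p,p')-\mu(g_i(p),g_i(p'))|\le\chi\qquad(p,p'\in P_i).
\end{equation}

\paragraph*{Algorithm.}
Let $\chi>0$. Let $X_i$ be the ultrametric space whose points are the $\chi$-balls of $u_i$, with the distances inherited from $u_i$. Write $[p]$ for the ball containing $p$, and put $X=X_1$. A correspondence $\C$ between $X$ and $X_i$ is \emph{good} if it has distortion at most $3\chi$ and
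\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|d_X(x,x')-d_i(p,p')|\le3\chi$ whenever $(x,[p]),(x',[p'])\in\C$, and
\item each $B\in X_i$ has at most $|B|$ partners.
\end{enumerate}
\begin{description}[itemsep=2pt]
\item[Step 1: Match.] For each $i$, find a good correspondence between $X$ and $X_i$.
\item[Step 2: Distribute points.] Define $f_i:P_i\to X$ by mapping the points of each $B\in X_i$ onto the set of partners of $B$.
\item[Step 3: Output.] Return $X$ and the maps $f_i$.
\end{description}

\paragraph*{Analysis.}
Only the first step needs an argument.

\begin{lemma}\label{lem:good}
If a $\Lambda$-doubling instance admits a $(\chi,0)$-clustering with $\chi>0$, then for each $i$ a good correspondence exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
Take $Q$ and $g_i$ as in \eqref{eq:common}. If $g_1(p)=g_1(p')$ then $u_1(p,p')\le\chi$, so $\pi(g_1(p))=[p]$ defines a surjection $\pi:Q\to X$. Let $\C=\{(\pi(g_i(p)),[p]):p\in P_i\}$. This is a correspondence satisfying (ii).

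Consider its pairs $(x,[p_0])$ and $(x',[p_0'])$ arising from points $p_0$ and $p_0'$. Let $p\in[p_0]$, $p'\in[p_0']$, and $\delta=\mu(g_i(p_0),g_i(p_0'))$. By Lemma~\ref{lem:sub}(a), $g_i(p)$ is within $2\chi$ of $g_i(p_0)$, and $g_i(p')$ is within $2\chi$ of $g_i(p_0')$. If $\delta>2\chi$, then $\mu(g_i(p),g_i(p'))=\delta$, and the three numbers
\[
d_X(x,x'),\qquad d_{X_i}([p],[p']),\qquad d_i(p,p')
\]
are all within $\chi$ of $\delta$. If $\delta\le2\chi$, then $\mu(g_i(p),g_i(p'))\le2\chi$, and all three lie in $[0,3\chi]$. Hence $\C$ is good.

To find a good correspondence we use Lemma~\ref{lem:dp} with $\sigma=3\chi$. The spaces $X$ and $X_i$ are $(b,\sigma)$-bounded, since collapsing the $\chi$-balls preserves this property. For each $r=2^k\chi$, from $k=0$ until $64r$ reaches the diameter of $X$, and each $64r$-ball $Z$ of $X$, define a cost with values in $\{0,1\}$. It equals $1$ exactly when the $r$-pattern over $Z$ has one of the following defects.
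\begin{itemize}[itemsep=0pt]
\item It contains pairs $(A,D),(A',D')$, possibly equal, such that $k=0$ or $d_X(A,A')>32r$, and such that $|d_X(A,A')-d_i(p,p')|>3\chi$ for some $p,p'$ with $[p]\in D$ and $[p']\in D'$.
\item We have $k=0$, and some $B\in X_i$ occurs in more than $|B|$ of its pairs.
\end{itemize}
Note that for $k=0$ the $r$-balls of $X$ and $X_i$ are single points.

Let $\C$ have distortion at most $3\chi$. Suppose that all its costs vanish. Then (i) follows by taking the least $k$ with $d_X(x,x')\le64r$, and (ii) follows because all partners of $B$ lie in one $64\chi$-ball. Conversely, suppose that $\C$ is good. It has no defect with $k=0$. For $k>0$, let $d_X(A,A')>32r$, and let $[p]\in D$ and $[p']\in D'$ have partners $x$ and $x'$. These are within $r+3\chi\le4r$ of $A$ and $A'$, respectively. So $d_X(x,x')=d_X(A,A')$, and (i) excludes the defect. A correspondence of minimum cost is therefore good.
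\end{proof}

\begin{theorem}\label{thm:alg0}
For fixed $\Lambda$ and $\rho=0$, there is a deterministic $3$-approximation for $\Lambda$-doubling instances.
\end{theorem}

\begin{proof}
If $\chi=0$, the levels are isometric ultrametrics, and isometries can be found by isomorphism of rooted trees with node heights. If $\chi>0$, Step 1 succeeds by Lemma~\ref{lem:good} and Step 2 by (ii). The maps $f_i$ are onto, and by (i) they satisfy \eqref{eq:common} with $X$ and $3\chi$ in place of $Q$ and $\chi$.
\end{proof}

\section{Hardness}\label{sec:hard}

In this section we show that, unless $\mathrm P=\mathrm{NP}$, neither the exponent $1/2$ of $t$ in Theorem~\ref{thm:alg} nor the constant in Theorem~\ref{thm:alg0} can be lowered.

\paragraph*{Storing vectors in a dendrogram.}
Let $\Omega=\{0,1\}^p$ be a set of \emph{tokens}. An \emph{automorphism} of $\Omega$ is a bijection that preserves the length of the longest common prefix of any two tokens. Let $[\kappa]$ be a set of \emph{coordinates}. By adding coordinates whose value is always $0$, we may assume that $\kappa$ is a power of two.

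Given $W>0$ and $y:\Omega\to[0,W]^\kappa$, define a space $X[y]$ on $\Omega\times[\kappa]\times\{0,1\}$. We view its points as binary strings of length $D=p+\log_2\kappa+1$. The points $(a,c,0)$ and $(a,c,1)$ are the \emph{twins} at $(a,c)$, and their distance is $2cW+y(a)_c$. Two strings that first differ at a position $j<D$ have distance $2^{D-j}(2\kappa+1)W$. This is the ultrametric of a binary dendrogram in which each node is at least twice as high as its children. Hence $X[y]$ is $2$-doubling.

\begin{lemma}\label{lem:rigid}
Let $y,y':\Omega\to[0,W]^\kappa$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For an automorphism $g$, the bijection $(a,c,z)\mapsto(g(a),c,z)$ from $X[y]$ to $X[y']$ has distortion $\max_a\|y(a)-y'(g(a))\|_\infty$.
\item Every correspondence between $X[y]$ and $X[y']$ of distortion less than $W$ is a bijection. For some automorphism $g$, it maps the twins at $(a,c)$ to the twins at $(g(a),c)$, for all $a$ and $c$.
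\end{enumerate}
\end{lemma}

\begin{proof}
In (a), only distances between twins change. For (b), every distance lies in one of the sets $\{0\}$, $[2cW,(2c+1)W]$, $\{2^{D-j}(2\kappa+1)W\}$. These sets are at least $W$ apart, so corresponding pairs have distances in the same set. The correspondence is thus a bijection that preserves the lengths of common prefixes and the coordinate of each pair of twins. Its action on prefixes of length $p$ is the required $g$.
\end{proof}

\paragraph*{Positive distortion.}
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{GJ}. The input is a matrix $A\in\{0,1\}^{m\times v}$ with three ones in each row, and the question is whether $As=\mathbf 1$ for some $s\in\{0,1\}^v$. By repeating rows we may assume that $m$ is a power of two. A clustering will be forced to choose an assignment in each of $T$ rounds, and the errors of these assignments will be summed in counters. A Hadamard matrix keeps the errors from cancelling. This use of Hadamard matrices comes from the work of Charikar, Newman, and Nikolov on discrepancy~\cite{CNN}.

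Let $\rho$ be a power of two, to be chosen later. Put $T=m\rho^2$ and $t=vT+1$. Let $H\in\{-1,1\}^{T\times T}$ be the Sylvester matrix, so $H^{\mathsf T}H=TI$. The tokens are the tuples
\[
(\beta,\alpha,h,x)\in\{0,1\}\times[m]\times[T]\times\mathbb Z_{4T},
\]
written in binary in this order, with the least significant bit of $x$ first. Let $|x|\le2T$ denote the cyclic distance from $x$ to $0$. Write each step $i\in[t-1]$ as $i=(r-1)v+k$ with $r\in[T]$ and $k\in[v]$. For $z\in\{0,1\}$ define
\[
\Delta_{i,z}(\alpha,h)=H_{hr}\bigl(zA_{\alpha k}-\mathbf 1_{k=v}\bigr),\qquad
f_{i,z}(\beta,\alpha,h,x)=\bigl(\beta\oplus z,\ \alpha,\ h,\ x+\Delta_{i,z}(\alpha,h)\bigr).
\]
Adding a constant preserves congruence modulo each power of two dividing $4T$, so $f_{i,z}$ is an automorphism.

There is one \emph{clock} coordinate, and one \emph{guard} coordinate $(j,a')$ for each $j\in[t-1]$ and $a'\in\Omega$. For $i\in[t]$ and $a=(\beta,\alpha,h,x)$, set
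\[
y_i(a)_{\mathrm{clock}}=i\rho+|x|,\qquad
y_i(a)_{(j,a')}=\begin{cases}
0&\text{if $i=j$ and $a'\notin\{f_{j,0}(a),f_{j,1}(a)\}$,}\\
2\rho&\text{if $i=j+1$ and $a=a'$,}\\
\rho&\text{otherwise.}\end{cases}
\]
Let $W=t\rho+2T$. The instance $\mathcal M(A)$ has the levels $M_i=X[y_i]$.

\begin{lemma}\label{lem:yes}
If $As=\mathbf 1$ for some $s\in\{0,1\}^v$, then $\mathcal M(A)$ admits a $(1,\rho)$-clustering.
\end{lemma}

\begin{proof}
At step $i=(r-1)v+k$ choose $z_i=s_k$, and let $S_i(\alpha,h)=\sum_{i'<i}\Delta_{i',z_{i'}}(\alpha,h)$. For each $\alpha$, exactly one $k$ has $s_kA_{\alpha k}=1$. So each complete round contributes $0$, and $|S_i|\le1$ throughout.

Obtain $\tilde y_i$ from $y_i$ by changing the clock to $i\rho+|x-S_i(\alpha,h)|$. The ultrametric of $X[\tilde y_i]$ is within $1$ of $d_i$. Link levels $i$ and $i+1$ using $f_{i,z_i}$, and compare $\tilde y_i(a)$ with $\tilde y_{i+1}(f_{i,z_i}(a))$. The clock rises by exactly $\rho$. The guard $(i,f_{i,z_i}(a))$ has value $\rho$ at level $i$, and every other guard $(i,a')$ has value $\rho$ at level $i+1$. A guard $(j,a')$ with $j\ne i$ also has value $\rho$ in at least one of the two levels. All guard values lie in $[0,2\rho]$, so by Lemma~\ref{lem:rigid}(a) the distortion is at most $\rho$.
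\end{proof}

\begin{lemma}\label{lem:no}
If no $s\in\{0,1\}^v$ has $As=\mathbf 1$, then $\mathcal M(A)$ admits no $\bigl(\frac\rho4,(1+\frac1{4t})\rho\bigr)$-clustering.
\end{lemma}

\begin{proof}
Suppose that it does, with correspondences $\C_i$. Then $\dis(d_i,d_{i+1};\C_i)\le\rho/2+\rho+\rho/(4t)<2\rho\le W$. Lemma~\ref{lem:rigid}(b) gives automorphisms $g_i$ with $\|y_i(a)-y_{i+1}(g_i(a))\|_\infty<2\rho$ for all $a$. The guard $(i,g_i(a))$ then forces $g_i(a)\in\{f_{i,0}(a),f_{i,1}(a)\}$. An automorphism flips the first bit either of all tokens or of none. Hence $g_i=f_{i,z_i}$ for a single bit $z_i$.

The bits chosen in round $r$ form a vector $s^{(r)}\in\{0,1\}^v$. The error $e_r=As^{(r)}-\mathbf 1$ is nonzero, with entries in $\{-1,0,1,2\}$. The composition of all the $g_i$ shifts the last entry of the token $(\beta,\alpha,h,x)$ by the integer $S(\alpha,h)=\sum_rH_{hr}e_r(\alpha)$, whose absolute value is at most $2T$. By orthogonality,
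\[
\sum_{\alpha,h}S(\alpha,h)^2=T\sum_r\|e_r\|_2^2\ge T^2 .
\]
So some pair $(\alpha,h)$ has $|S(\alpha,h)|\ge\sqrt{T/m}=\rho$.

Follow the clock twins of the token $(0,\alpha,h,0)$ from level $1$ to level $t$. Since the counter has modulus $4T$, their input distance grows by exactly $(t-1)\rho+|S(\alpha,h)|\ge t\rho$. The clustering lets it grow by at most $2\cdot\frac\rho4+(t-1)(1+\frac1{4t})\rho<t\rho$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1/2)$ and a rational $\rho>0$. Given $\chi$ and an instance whose levels are $2$-doubling ultrametrics, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[itemsep=0pt]
\item there is a $(\chi,\rho)$-clustering;
\item there is no $\bigl(t^{1/2-\eps}\chi,\ (1+\frac1{4t})\rho\bigr)$-clustering.
\end{enumerate}
In particular, there is no $t^{1/2-\eps}$-approximation unless $\mathrm P=\mathrm{NP}$.
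\end{theorem}

\begin{proof}
By rescaling, we are free to choose $\rho$ in the construction. Take the least power of two that is at least $(32vm)^{1/(4\eps)}$. Since $\rho^2\le t\le2vm\rho^2$, we have
\[
t^{1/2-\eps}\le\sqrt{2vm}\,\rho^{1-2\eps}\le\rho/4 .
\]
There are $|\Omega|=8mT^2$ tokens and $O(t|\Omega|)$ coordinates. The size of the instance and all its distances are thus polynomial in $v$ and $m$. Now apply Lemmas~\ref{lem:yes} and~\ref{lem:no}.
\end{proof}

These instances have $n=O(m^2t^6)=O(t^{6+4\eps})$, so the problem is also NP-hard to approximate within $n^c$ for every constant $c<1/12$. Taking $\eta=1/(4t)$ shows that the exponent of $1/\eta$ in Theorem~\ref{thm:alg} cannot be lowered uniformly in $\eta$ either.

\paragraph*{Zero distortion.}
As in~\cite{DRS} we reduce from graph coloring, but we use one level for each vertex. Let $G=(V,E)$ be an instance of $4$-colorability, which is NP-complete~\cite{GJ}, and orient its edges arbitrarily. Take $\Omega=\{0,1\}^2$, the coordinate set $E\times\Omega$, and $W=9$. Let $X=X[0]$. For $v\in V$, obtain the level $M_v$ by replacing each point $(a,c,z)$ of $X$ with a \emph{cluster}. The cluster consists of
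\begin{itemize}[itemsep=0pt]
\item one point, if $c=(e,a)$ and $v$ is the tail of $e$;
\item two points at distance $3$, if $c=(e,a)$ and $v$ is the head of $e$;
\item two points at distance $1$, in all other cases.
\end{itemize}
Distances between clusters are those of $X$, and so are at least $18$. Each level is a $2$-doubling ultrametric. Let $\mathcal M(G)$ list these levels in any order.

\begin{lemma}\label{lem:yes0}
If $G$ is $4$-colorable, then $\mathcal M(G)$ admits a $(1,0)$-clustering.
\end{lemma}

\begin{proof}
Let $\psi:V\to\Omega$ be a proper coloring. Assign the cluster $(a\oplus\psi(v),c,z)$ of $M_v$ to the point $(a,c,z)$ of $X$. This preserves distances between clusters. Let $e$ have tail $v$ and head $v'$. The point $(a,(e,a'),z)$ receives a one-point cluster only if $a\oplus\psi(v)=a'$, and a cluster of diameter $3$ only if $a\oplus\psi(v')=a'$. So no point receives both.

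Form $Q$ from $X$ by splitting each point that receives a cluster of diameter $3$ into two points at distance $2$. Every cluster assigned to a split point has two points, at distance $1$ or $3$, and we map it bijectively. Every other cluster has diameter at most $1$, and we collapse it. These surjections satisfy \eqref{eq:common} with $\chi=1$.
\end{proof}

\begin{lemma}\label{lem:no0}
If $\mathcal M(G)$ admits a $(\chi,0)$-clustering with $\chi<3$, then $G$ is $4$-colorable.
\end{lemma}

\begin{proof}
Take $Q$ and surjections $g_v$ as in \eqref{eq:common}. Fix a point of $Q$, choose one of its preimages in each level $M_v$, and let $\psi(v)$ be the token of that preimage. Suppose that an edge $e$ with tail $v$ and head $v'$ has $\psi(v)=\psi(v')=a$.

The correspondence $\{(p,p'):g_v(p)=g_{v'}(p')\}$ between $M_v$ and $M_{v'}$ has distortion less than $6$. Collapsing clusters lowers distances by at most $3$, so it yields a correspondence from $X$ to itself of distortion less than $9$. By Lemma~\ref{lem:rigid}(b) this is a bijection, and its automorphism fixes $a$ by the definition of $\psi$. The one-point cluster at $(a,(e,a),0)$ in $M_v$ is therefore matched to a cluster of diameter $3$ in $M_{v'}$, and no other cluster is matched to the latter. Both points of that cluster have the same image in $Q$. This forces $\chi\ge3$, a contradiction.
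\end{proof}

Lemmas~\ref{lem:yes0} and~\ref{lem:no0} give the lower bound matching Theorem~\ref{thm:alg0}.

\begin{theorem}\label{thm:hard0}
For $\rho=0$, it is NP-hard to approximate $\chi$ within any factor smaller than $3$, even when every level is a $2$-doubling ultrametric.
\end{theorem}

\section*{Conclusion}
For doubling instances, the best polynomial-time ratio is $3$ when $\rho=0$, and it lies between $t^{1/2-\eps}$ and $O(\sqrt{t\log n})$ when $\rho>0$, unless $\mathrm P=\mathrm{NP}$. Some questions remain. We do not know whether the factor $\sqrt{\log n}$ is necessary. Our algorithms apply to point sets in Euclidean spaces of fixed dimension, but our lower bounds do not, and better ratios may be possible there. Finally, we have not determined the best ratio for $\rho=0$ without the doubling assumption.

\begin{thebibliography}{99}
\bibitem{AFNSW} P.~K. Agarwal, K.~Fox, A.~Nath, A.~Sidiropoulos, and Y.~Wang. Computing the Gromov--Hausdorff distance for metric trees. \emph{ACM Trans. Algorithms}, 14(2), 2018.
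\bibitem{CM} G.~Carlsson and F.~M\'emoli. Characterization, stability and convergence of hierarchical clustering methods. \emph{JMLR}, 11, 2010.
\bibitem{CNN} M.~Charikar, A.~Newman, and A.~Nikolov. Tight hardness results for minimizing discrepancy. In \emph{SODA}, 2011.
\bibitem{DRS} T.~K. Dey, A.~Rossi, and A.~Sidiropoulos. Temporal hierarchical clustering. In \emph{ISAAC}, volume 92 of \emph{LIPIcs}, 2017. arXiv:1707.09904.
\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979. Problems LO4 and GT4.
\bibitem{GMOTWW} E.~Gasparovic, E.~Munch, S.~Oudot, K.~Turner, B.~Wang, and Y.~Wang. Intrinsic interleaving distance for merge trees. arXiv:1908.00063, 2019.
\bibitem{Gil} E.~G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control}, 4(1), 1966.
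\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem{MSW} F.~M\'emoli, Z.~Smith, and Z.~Wan. The Gromov--Hausdorff distance between ultrametric spaces: its structure and computation. arXiv:2110.03136, 2021.
\bibitem{Rag} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 37(2), 1988.
\bibitem{Sch} F.~Schmiedl. Computational aspects of the Gromov--Hausdorff distance and its application in non-rigid shape matching. \emph{Discrete Comput. Geom.}, 57(4), 2017.
\bibitem{TW} E.~Farahbakhsh Touli and Y.~Wang. FPT-algorithms for computing Gromov--Hausdorff and interleaving distances between trees. In \emph{ESA}, 2019. arXiv:1811.02425.
\end{thebibliography}
\end{document}
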